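# A short proof of the basic theorem on modified barrier functions

Claude

*Autonomous unpublished manuscript*

Polyak's basic theorem describes the minimizer of the logarithmic modified barrier function (MBF) under the standard second-order conditions, which include linear independence and strict complementarity. If the barrier parameter $k$ is large and the multipliers are positive on the active constraints and within a small multiple of $k$ of the optimal ones, then one step of the MBF method multiplies the error by at most $c/k$, and the MBF is strongly convex near its minimizer.

We obtain the estimate, the uniqueness of the minimizer and the strong convexity from one elementary inequality. The proof uses neither the implicit function theorem nor the Debreu lemma, and never computes the Hessian of the MBF.

For convex problems the minimizer is global. For nonconvex problems it is the minimizer over a fixed ball, and it is global under the original growth condition together with a well-posedness condition. A one-dimensional example shows that the growth condition alone, as assumed in the original statement, is not enough.

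*Key words:* Modified barrier functions, multipliers method, error bound, second-order optimality conditions.

## Introduction

The modified barrier functions were introduced by R. Polyak [12]. They are finite and smooth at the solution, and they lead to a multipliers method that converges linearly on nondegenerate problems while the barrier parameter stays fixed. Equality constraints were added in [9], and a related class of Lagrangian barrier methods was analyzed in [3].

The convergence and duality results of [12] rest on its Theorem 1, the basic theorem. The original proof follows the scheme used for augmented Lagrangians in [1]. It rescales the multipliers, eliminates the passive ones, and constructs a trajectory by an implicit function theorem. The derivative of the trajectory is estimated uniformly in $k$ and then integrated. Finally, the Hessian of the MBF is compared with a matrix to which the Debreu lemma applies. The same rescaling, splitting and lemma reappear in the later analysis of the exterior distance function [13].

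The purpose of this paper is to replace that scheme by a single inequality, Lemma 1. We first find a minimizer by comparing function values. We then apply the inequality twice. Centered at the solution, it gives the estimate. Centered at the minimizer, it gives uniqueness and keeps the eigenvalues of the Hessian away from zero. These eigenvalues cannot be negative at a minimizer, so strong convexity follows. The constant $c$ is explicit, and the a priori bound on the multipliers imposed in [12] is not needed.

Several ingredients are known. The interpretation of barrier minimizers as solutions of a perturbed Karush-Kuhn-Tucker (KKT) system, the nonsingularity of its Jacobian, and the comparison with a strictly feasible point are classical (see [7, 8]). The form of the multiplier update that we use appears in [13, (6.4)]. The closest earlier arguments are those of Fernández and Solodov [6] and Kanzow and Steck [10], who derive the rate of the quadratic augmented Lagrangian method from a primal-dual error bound. It is also observed in [10] that such a bound need not assume the multiplier to be near the optimal one. That regularity together with minimality forces definiteness is familiar from perturbation theory (see [2]). Our contribution is a two-point bound for the MBF, uniform in $k$ and proved in a few lines, and the reduction of the theorem to it.

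Two points in the printed statement need correction. First, in the nonconvex case its hypotheses do not imply that the MBF has a minimizer over $\mathbb R^n$ (see the Example in Section 3). We prove the conclusions on a fixed ball with no additional hypothesis, and on $\mathbb R^n$ under an additional well-posedness condition. Remark 1 shows in what sense that condition is necessary. Second, the existence statement for general convex problems requires positive multipliers, as the proof in [12] also assumes.

## 1. Problem formulation and assumptions

Let $f_0,\dots,f_m\in C^2(\mathbb R^n)$, and let $x^*$ be a solution of

$$\min\{f_0(x)\mid x\in\Omega\},\qquad \Omega=\{x: f_i(x)\ge0,\ i=1,\dots,m\}.\tag{1}$$

The solution set is $\Omega^*$, and the constraints active at $x^*$ are $i=1,\dots,r$. We write $(\cdot,\cdot)$ for the scalar product, $\|\cdot\|$ for the maximum norm and the induced matrix norm, and $S(y,\rho)=\{x:\|x-y\|\le\rho\}$. The Lagrangian is

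$$L(x,u)=f_0(x)-\sum_{i=1}^m u_if_i(x).\tag{2}$$

The standard second-order conditions, numbered as in [12], require a vector $u^*\ge0$ such that, with $H=L''_{xx}(x^*,u^*)$,

$$L'_x(x^*,u^*)=0,\qquad u_i^*f_i(x^*)=0,\quad i=1,\dots,m,\tag{3}$$

$$f_1'(x^*),\dots,f_r'(x^*)\ \text{are linearly independent},\qquad u_i^*>0,\quad i\le r,\tag{4}$$

$$(Hy,y)>0\quad\text{whenever } y\ne0 \text{ and } (f_i'(x^*),y)=0 \text{ for all } i\le r.\tag{5}$$

To treat local and global minimization together, we minimize over a set $X\subset\mathbb R^n$. Put

$$\Omega_k=\{x: kf_i(x)+1\ge0,\ i=1,\dots,m\},$$

$$\psi(x)=\max\{f_0(x)-f_0(x^*),\,-f_1(x),\dots,-f_m(x)\}.$$

We call $X$ *admissible* if $x^*\in\operatorname{int}X$ and

$$\exists\,k_1,\tau>0:\qquad f_i(x)\le\tau\quad\text{for } x\in X\cap\Omega_{k_1},\ i=1,\dots,m,\tag{6}$$

$$\forall\rho>0\ \ \exists\,\eta>0:\qquad \{x\in X:\psi(x)\le\eta\}\subset S(x^*,\rho).\tag{7}$$

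For $X=\mathbb R^n$, (6) is the growth condition of [12]. Condition (7) says that points which are nearly feasible and nearly optimal are near $x^*$. It is a form of Levitin-Polyak well-posedness [11]; see [4, 5] for conditions that lead from local to global properties of augmented Lagrangians. On a small ball both conditions are automatic, by the classical second-order sufficiency argument, which we include.

**Assertion 1.** *If* (3)–(5) *hold, then every sufficiently small ball $X=S(x^*,\rho_0)$, $\rho_0>0$, is admissible.*

**Proof.** By compactness it suffices to show that $\psi(x)>0$ for all $x\neq x^*$ near $x^*$. Otherwise there are points $x^s=x^*+t_sy^s$ with $\psi(x^s)\le0$, $t_s\downarrow0$ and $y^s\to y\ne0$. By (3) and Taylor's formula for $L(\cdot,u^*)$,

$$0\ge f_0(x^s)-f_0(x^*)=\tfrac12t_s^2(Hy,y)+o(t_s^2)+\sum_{i=1}^r u_i^*f_i(x^s).$$

The terms of the sum are nonnegative. Hence $(Hy,y)\le0$, and $f_i(x^s)=O(t_s^2)$ for $i\le r$. The latter gives $(f_i'(x^*),y)=0$ for $i\le r$, contrary to (5). □

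## 2. Modified barrier functions and the main inequality

For $k>0$ consider the open set $G_k=\{x:kf_i(x)+1>0,\ i=1,\dots,m\}$. For $u\ge0$ the MBF is

$$F(x,u,k)=f_0(x)-k^{-1}\sum_{i=1}^m u_i\ln(kf_i(x)+1),\qquad x\in G_k,$$

and $F(x,u,k)=\infty$ outside $G_k$. The updated multipliers at $x\in G_k$ are

$$v_i(x,u,k)=\frac{u_i}{kf_i(x)+1},\qquad i=1,\dots,m.\tag{8}$$

We work with the KKT map $\Phi:\mathbb R^{n+m}\to\mathbb R^{n+m}$, which contains neither $u$ nor $k$:

$$\Phi(x,v)=\big(L'_x(x,v);\ v_1f_1(x),\dots,v_mf_m(x)\big).$$

Two properties are immediate, the first from (8) and the second from (3).

(P1) If $v=v(x,u,k)$, then $\Phi(x,v)=\big(F'_x(x,u,k);\ k^{-1}(u-v)\big)$.

(P2) For every $k>0$ we have $v(x^*,u^*,k)=u^*$, $F'_x(x^*,u^*,k)=0$ and $F(x^*,u^*,k)=f_0(x^*)$.

The next fact is also classical (see [7]).

**Assertion 2.** *If* (3)–(5) *hold, then $J=\Phi'(x^*,u^*)$ is nonsingular.*

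**Proof.** Suppose that $J$ annihilates the vector with components $y\in\mathbb R^n$ and $w\in\mathbb R^m$, that is,

$$Hy=\sum_{i=1}^m w_if_i'(x^*),\qquad u_i^*(f_i'(x^*),y)+w_if_i(x^*)=0,\quad i=1,\dots,m.$$

The second group of equations gives $(f_i'(x^*),y)=0$ for $i\le r$ and $w_i=0$ for $i>r$. The first then gives $(Hy,y)=0$. So $y=0$ by (5), and $w=0$ by (4). □

From now on, $c=4\|J^{-1}\|$.

**Lemma 1.** *Let* (3)–(5) *hold. Then every sufficiently small $\rho>0$ has the following property. Let $k\ge c$, $u,\bar u\ge0$ and $x,\bar x\in S(x^*,\rho)\cap G_k$, and put $v=v(x,u,k)$, $\bar v=v(\bar x,\bar u,k)$. If $F'_x(\bar x,\bar u,k)=0$ and $\|\bar v-u^*\|\le\rho$, then*

$$\max\{\|x-\bar x\|,\|v-\bar v\|\}\le c\,\|F'_x(x,u,k)\|+ck^{-1}\|u-\bar u\|.\tag{9}$$

**Proof.** Let $h=(x-\bar x;\,v-\bar v)$. The map $\Phi$ is $C^1$ and affine in $v$, so $\Phi'_v$ depends on $x$ only. Passing from $(\bar x,\bar v)$ to $(x,\bar v)$ and then to $(x,v)$, we get

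$$\Phi(x,v)-\Phi(\bar x,\bar v)=Ah,\qquad A=\left[\int_0^1\Phi'_x(\bar x+t(x-\bar x),\bar v)\,dt,\quad \Phi'_v(x)\right].$$

The matrix $A$ does not involve $v$. It is continuous in $(x,\bar x,\bar v)$ and equals $J$ at $(x^*,x^*,u^*)$. Hence $\|A-J\|\le2/c$ if $\rho$ is small. Since $\|Jh\|\ge4\|h\|/c$, property (P1) gives

$$2\|h\|\le c\|Ah\|\le c\|F'_x(x,u,k)\|+ck^{-1}\|u-\bar u\|+ck^{-1}\|v-\bar v\|.$$

The last term is at most $\|h\|$, because $k\ge c$. □

Nothing is assumed about the size of $v$. Therefore we shall only have to locate the primal minimizer, and the lemma will locate its multipliers.

## 3. Basic theorem

Let

$$D(k_0,\delta)=\{(u,k):\ k\ge k_0,\ \ u\ge0,\ \ u_i>0\text{ for }i\le r,\ \ \|u-u^*\|\le\delta k\}.$$

The set $D(u^*,k_0,\delta,\varepsilon)$ of [12] is the part of $D(k_0,\delta)$ where $u_i\ge\varepsilon$ for $i\le r$. Thus the theorem covers all $\varepsilon>0$ with the same constants.

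**Theorem 1.** (i) *Let* (3)–(5) *hold and let $X$ be admissible. In particular, $X$ may be any sufficiently small ball about $x^*$, or $\mathbb R^n$ if* (6) *and* (7) *hold there. Then there are $k_0,\delta>0$ such that the following is true for all $(u,k)\in D(k_0,\delta)$.*

(a) *$F(\cdot,u,k)$ has a unique minimizer $\hat x=\hat x(u,k)$ over $X$, and $F'_x(\hat x,u,k)=0$.*

(b) *With $\hat u=\hat u(u,k)=v(\hat x,u,k)$ and $c=4\|J^{-1}\|$,*

$$\max\{\|\hat x-x^*\|,\|\hat u-u^*\|\}\le ck^{-1}\|u-u^*\|.\tag{10}$$

(c) *$\hat x(u^*,k)=x^*$ and $\hat u(u^*,k)=u^*$.*

(d) *All eigenvalues of $F''_{xx}(\hat x,u,k)$ are at least $1/c$. Hence $F(\cdot,u,k)$ is strongly convex near $\hat x$.*

(ii) *Let $f_0,-f_1,\dots,-f_m$ be convex.*

(a) *If $\Omega^*$ is compact, $k>0$ and all $u_i>0$, then $F(\cdot,u,k)$ has a minimizer $\hat x$ over $\mathbb R^n$, and $F'_x(\hat x,u,k)=0$.*

(b) *If* (3) *holds, then for every $k>0$ the point $x^*$ minimizes $F(\cdot,u^*,k)$ over $\mathbb R^n$, and $v(x^*,u^*,k)=u^*$.*

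(c) *If* (3)–(5) *hold, then all conclusions of* (i) *are true for $X=\mathbb R^n$, without assuming* (6) *or* (7).

**Proof.** (i) Take $\rho$ as in Lemma 1, so small that $S=S(x^*,\rho)\subset\operatorname{int}X$ and $f_i>0$ on $S$ for $i>r$. Take the corresponding $\eta$ from (7). By (4) there is $d\ne0$ with $(f_i'(x^*),d)=1$ for $i\le r$. For a small $t>0$ the point $x^0=x^*+td$ satisfies

$$x^0\in S,\qquad f_0(x^0)\le f_0(x^*)+\tfrac12\eta,\qquad f_i(x^0)>0,\quad i=1,\dots,m.$$

Put $T=\tau/\min_{1\le i\le m}f_i(x^0)$, so that $T\ge1$ by (6). Choose $k_0$ and $\delta>0$ with

$$k_0\ge\max\{c,k_1,\eta^{-1}\},\qquad c\delta<\rho,\qquad m\big(\delta+k_0^{-1}\|u^*\|\big)\ln T\le\tfrac12\eta.\tag{11}$$

Fix $(u,k)\in D(k_0,\delta)$ and write $F(x)=F(x,u,k)$.

(a) Let $x\in X$ and $F(x)\le F(x^0)$. Then $x\in G_k\subset\Omega_{k_1}$. So for $i=1,\dots,m$ we have $-f_i(x)<k^{-1}\le\eta$ and, by (6), $kf_i(x)+1\le T(kf_i(x^0)+1)$. With (11) this gives

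$$f_0(x)\le f_0(x^0)+\sum_{i=1}^m\frac{u_i}{k}\ln\frac{kf_i(x)+1}{kf_i(x^0)+1}\le f_0(x^0)+\frac{m\|u\|}{k}\ln T\le f_0(x^*)+\eta.$$

Thus $\psi(x)\le\eta$, and $x\in S$ by (7). Consequently $F$ has the same minimizers over $X$ as over $S$.

On the compact set $S$ the function $F$ is continuous with values in $(-\infty,\infty]$, because $u_i>0$ for $i\le r$ and $f_i>0$ for $i>r$. So minimizers exist. Each lies in the open set $G_k\cap\operatorname{int}X$ and is therefore stationary. Let $\hat x$ be any of them. Uniqueness is shown in step (d).

(b) By (P2), Lemma 1 applies with $x=\hat x$, $\bar x=x^*$ and $\bar u=\bar v=u^*$. Then (9) is (10).

(c) Put $u=u^*$ in (10).

(d) By (10) and (11), $\hat x\in\operatorname{int}S$ and $\|\hat u-u^*\|<\rho$. So Lemma 1 also applies with $\bar x=\hat x$, $\bar u=u$ and $\bar v=\hat u$. It gives

$$\|x-\hat x\|\le c\,\|F'(x)\|\qquad\forall x\in S\cap G_k.\tag{12}$$

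Hence $\hat x$ is the only stationary point in $S\cap G_k$, and so the only minimizer over $X$.

Now let $F''(\hat x)y=\mu y$ with $y\ne0$. Put $x=\hat x+ty$ in (12), divide by $t$ and let $t\downarrow0$. We obtain $\|y\|\le c|\mu|\,\|y\|$. Since $\hat x$ is an interior minimizer, $\mu\ge0$. Therefore $\mu\ge1/c$, and strong convexity near $\hat x$ follows from the continuity of $F''$.

(ii) In this case $F=F(\cdot,u,k)$ is convex for all $u\ge0$ and $k>0$, so its stationary points are global minimizers.

(a) We use the standard recession argument. Since all $u_i>0$, the function $F$ is continuous with values in $(-\infty,\infty]$, and $Q=\{x:F(x)\le F(x^*)\}$ is closed and convex. It suffices to show that $Q$ is bounded, for then the minimum is attained in the open set $G_k$.

An unbounded closed convex set contains a ray from each of its points [14, Section 8]. Suppose, then, that $x^*+td\in Q$ for all $t\ge0$, where $d\ne0$. On this ray each $f_i$, $i\ge1$, is concave and greater than $-k^{-1}$, hence nondecreasing. So the ray lies in $\Omega$. By concavity these functions grow at most linearly, and $F(x^*+td)\le F(x^*)$ gives

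$$f_0(x^*+td)\le C\big(1+\ln(1+t)\big)$$

for some constant $C$. A convex function of $t\ge0$ with such a bound is nonincreasing. Thus the ray lies in $\Omega^*$, which contradicts compactness.

(b) This follows from (P2).

(c) By Assertion 1, part (i) applies on a small ball. The point $\hat x$ it provides is stationary, so it is a global minimizer. The set of global minimizers is convex, and $\hat x$ is isolated in it by (i)(d). Hence $\hat x$ is its only element. □

The next example shows that (7) cannot be omitted when $X=\mathbb R^n$.

**Example.** Let $n=m=1$, $f_0(x)=x$ and $f_1(x)=x/(1+x^2)$. Then $\Omega=[0,\infty)$, the unique solution is $x^*=0$, and $u^*=f_1'(0)=1$. Conditions (3) and (4) hold, (5) is vacuous, and (6) holds on $\mathbb R$ with $\tau=\frac12$. But $f_1(x)\to0$ as $x\to-\infty$, so

$$\lim_{x\to-\infty}F(x,u,k)=-\infty\qquad\forall u\ge0,\ k>0.$$

Thus Theorem 1(i)(a) of [12], which asserts a minimizer over $\mathbb R^n$ under (3)–(6) alone, is false as printed. The last step of its proof uses a local sensitivity result to bound $f_0$ from below on all of $\Omega_k$. In this example no such bound exists.

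**Remark 1.** Let (3)–(6) hold with $X=\mathbb R^n$. Then *(7) holds if and only if, for some $k>0$, every minimizing sequence of $F=F(\cdot,u^*,k)$ converges to $x^*$.*

Suppose that (7) holds, and take $k=k_0$. By Theorem 1, $x^*$ is the unique minimizer of $F$, so $F(x^0)>F(x^*)$. By step (a), a minimizing sequence eventually stays in $S$. It converges to $x^*$ by compactness and continuity.

Conversely, suppose that all minimizing sequences converge to $x^*$. Then $\inf F=F(x^*)=f_0(x^*)$. If (7) failed, there would be points $x^s$ bounded away from $x^*$ with $\psi(x^s)\le1/s$. For $s>k$,

$$F(x^s)\le f_0(x^*)+s^{-1}-k^{-1}\ln(1-k/s)\sum_{i=1}^m u_i^*.$$

The right side tends to $f_0(x^*)$, so $\{x^s\}$ would be a minimizing sequence, a contradiction.

If some $\Omega_{k_1}$ is compact, then (6) is automatic and (7) says only that $x^*$ is the unique solution of (1). This is necessary for (i)(a) and (i)(c), since a second solution $x'$ would satisfy $F(x',u^*,k)\le F(x^*,u^*,k)$.

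**Remark 2.** Zero multipliers cannot be allowed in (ii)(a). For $f_0(x)=f_1(x)=x$ and $u=0$, the MBF equals $x$ on $(-k^{-1},\infty)$ and has no stationary point.

## 4. Concluding remarks

Lemma 1 gives two further facts under the hypotheses of Theorem 1(i).

First, apply (9) to the minimizers that correspond to $(u,k),(\bar u,k)\in D(k_0,\delta)$. We obtain

$$\max\{\|\hat x(u,k)-\hat x(\bar u,k)\|,\ \|\hat u(u,k)-\hat u(\bar u,k)\|\}\le ck^{-1}\|u-\bar u\|.$$

By (8) and (10), the update $u\mapsto\hat u(u,k)$ maps the set $\{u:(u,k)\in D(k_0,\delta)\}$ into itself. For $k\ge\max\{k_0,2c\}$ it is therefore a contraction of this set with ratio at most $\frac12$.

Second, exact minimization is not required. Let $\alpha>0$, $k\ge\max\{c,2c\alpha\}$ and $u\ge0$. Suppose that $\tilde x\in S\cap G_k$ and $\tilde u=v(\tilde x,u,k)$ satisfy the stopping rule of [12, Section 9],

$$\|F'_x(\tilde x,u,k)\|\le\alpha k^{-1}\|\tilde u-u\|.$$

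Apply (9) with $\bar x=x^*$ and $\bar u=u^*$, use $\|\tilde u-u\|\le\|\tilde u-u^*\|+\|u-u^*\|$, and move the term with $\|\tilde u-u^*\|$ to the left. The result is

$$\max\{\|\tilde x-x^*\|,\|\tilde u-u^*\|\}\le2c(1+\alpha)k^{-1}\|u-u^*\|.$$

We have treated only the logarithmic MBF, for which the basic theorem is stated. Other rescaling functions would need a substitute for (P1).
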